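\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ex}{\mathbb E}
\newcommand{\ZO}{\mathrm{ZO}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\aH}{a_{\mathrm H}}

\title{One Random Gradient: A Short Convergence Proof\\for Hybrid-Order Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid-order federated learning (HO-FL) combines zeroth-order and first-order gradient estimates, multiple local steps, and non-uniform client sampling. Its convergence theorem, due to Chen, Wu, Ma and Chen, was proved by estimating the drift and variance of every local trajectory and then the variance of the sampled cohort. We give a shorter proof that follows a single gradient estimate, chosen uniformly from those computed in a round. The second moment of this estimate bounds both the server step and the local drift, and it satisfies one linear inequality. The argument needs no martingale decomposition, no negative correlation in the sampler, and no independence between clients. It gives the full theorem, including the explicit constants, and it improves the rate constant to one that does not depend on the smallest sampling probability.
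\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning \citep{fedavg} trains a shared model on devices that may lack the memory for backpropagation. Zeroth-order (ZO) estimates need only forward passes, but their second moment grows with the number of perturbed parameters \citep{nesterov}. The HO-FL algorithm of \citet{hofl} lets each client use ZO estimates on a bottom segment of its own choosing and first-order (FO) gradients on the rest. Their main theorem bounds the average squared gradient norm by two terms. One decays with the number of rounds and depends on the average ZO dimension of a sampled client. The other measures how far sampling is from uniform.

The original proof passes through three lemmas and a descent proposition, followed by a long collection of error terms. Much of that work shows that averaging over $K$ clients and $E$ local steps reduces variance. The theorem itself, however, has a bound that depends on neither $K$ nor $E$. We therefore ask: \textit{Can the full theorem be proved without analyzing the variance of an average at all?}

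It can. The server moves along the mean of the $KE$ gradient estimates computed in a round. We pick one of them at random, call it $Y$, and bound its mean and second moment from a single three-term identity. The usual descent argument then finishes the proof. This paper contributes the following.
\begin{itemize}[leftmargin=20pt]
\item \textbf{A Short Proof at Full Strength:} We prove the formal theorem of \citet[Theorem C.9]{hofl} with its step size, perturbation radius, horizon and constants. The proof consists of a Gaussian moment computation, a one-page descent argument, and a substitution.
\item \textbf{Weaker Hypotheses \& a Smaller Constant:} The same argument covers every sampler of $K$ clients with the prescribed inclusion probabilities, and it allows clients to share randomness. The rate constant no longer involves the lower bound on the sampling probabilities.
\end{itemize}

\section{Related Work}
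\label{sec:related}

\paragraph{Zeroth-order and hybrid-order analyses.}
The moment estimates for Gaussian finite differences go back to \citet{nesterov}, and \citet{ghadimi} used them for non-convex stochastic problems. FedZO \citep{fedzo} and DeComFL \citep{decomfl} are federated ZO methods. HO-SFL \citep{hosfl} introduced the linear surrogate used below and analyzed it through bias and second-moment bounds, with one step per aggregation and a common boundary. The closest work is \citet{hofl}, which contains the only proof of the theorem that we know. We keep its split of the estimator into a linear part and a Taylor remainder, and its split of the bias into sampling, drift and finite-difference terms. We replace its analysis of trajectories and cohorts.

\paragraph{Local updates and client sampling.}
Standard non-convex analyses of federated averaging combine a drift lemma with a computation of the sampling variance \citep{scaffold,fraboni,abc}, which lets them track the benefit of more clients. Bounding a quantity by a fraction of itself is the usual device in such drift lemmas, and we use it once to bound a second moment. The $\chi^2$ bound for mismatched client weights appears in \citet{fednova}, and our descent step is that of biased stochastic gradient descent \citep{biased}. For convex objectives, \citet[Lemma 4]{agnostic} use Jensen's inequality to replace a random cohort by marginal client weights. We apply that idea jointly to the client and the local step, so that one scalar controls sampling, noise and drift. The individual tools are thus known. Our contribution is to show that this reduction suffices for the whole HO-FL theorem.

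\section{HO-FL: Setting and Notation}
\label{sec:method}

\paragraph{Objective.}
There are $N$ clients, and the goal is to minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$ from a fixed point $w_0$. Here $f_i(w)=\Ex_{\xi\sim\mathcal D_i}\ell(w;\xi)$, and $\xi=(x,y)$ is a minibatch.

\paragraph{The hybrid estimator.}
Client $i$ splits the parameters as $w=(w^{\ZO},w^{\FO})$, where $w^{\ZO}$ has dimension $d_i^{\ZO}\ge0$. Its bottom network outputs the activation $f_{i,\ZO}(x;w^{\ZO})$. Let $\delta_i$ be the gradient of the loss with respect to this activation. Holding $\delta_i$ fixed, the client forms the surrogate $\mathcal L_i(v)=\langle\delta_i,f_{i,\ZO}(x;v)\rangle$. It draws $q$ independent standard Gaussian directions $u_1,\dots,u_q\in\mathbb R^{d_i^{\ZO}}$ and, for a radius $\mu>0$, computes
\begin{equation}
\widehat g_i(w)=\left(\frac1q\sum_{j=1}^q
\frac{\mathcal L_i(w^{\ZO}+\mu u_j)-\mathcal L_i(w^{\ZO})}{\mu}\,u_j,\;\;
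\nabla_{w^{\FO}}\ell(w;\xi)\right).
\label{eq:estimator}
\end{equation}

\paragraph{Client sampling.}
Fix a probability vector $p$ with $p_i\le1/K$, and let $\mathcal F_t$ be the history before round $t$. The server draws a cohort $S_t$ such that
\begin{equation}
|S_t|=K,\qquad \Pr(i\in S_t\mid\mathcal F_t)=Kp_i.
\label{eq:marginals}
\end{equation}
Given $\mathcal F_t$, the cohort is independent of the clients' minibatches and directions. \citet{hofl} use dependent rounding \citep{depround}. That procedure repeatedly transfers a mean-zero amount between two fractional coordinates of $Kp$, making at least one of them $0$ or $1$. It preserves the sum and the expectation of the vector, so it satisfies~\eqref{eq:marginals}. We allow any sampler that satisfies~\eqref{eq:marginals}.

\paragraph{Local steps and aggregation.}
Each client $i\in S_t$ starts from $w_{i,t}^0=w_t$. At step $e=0,\dots,E-1$ it computes $\widehat g_{i,t}^e=\widehat g_i(w_{i,t}^e)$ from a fresh minibatch and fresh directions, the directions being independent of the minibatch. With step size $\eta>0$, the updates are
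\begin{equation}
w_{i,t}^{e+1}=w_{i,t}^e-\eta\,\widehat g_{i,t}^e,\qquad
w_{t+1}=\frac1K\sum_{i\in S_t}w_{i,t}^E .
\label{eq:updates}
\end{equation}
HO-FL transmits the ZO part of an update through seeds and scalars. This encoding is exact and plays no role in the analysis.

\section{Convergence Analysis}
\label{sec:theory}

This section states the result and explains the argument. Appendix~\ref{app:theory} contains the complete proof.

\subsection{Standing Assumptions}
We work under the hypotheses of \citet{hofl}, listed in Appendix~\ref{app:assumptions}. The $f_i$ are $L$-smooth and $f$ is bounded below. Minibatch gradients are unbiased with variance at most $\sigma^2$, and the surrogates are $L_s$-smooth. The mean squared distance of the client gradients from $\nabla f$ is at most $\aH\|\nabla f\|^2+\zeta^2$. We write
\begin{equation}
\gamma_i\coloneqq1+\frac{d_i^{\ZO}}q,\qquad
\gamma_p\coloneqq\sum_{i=1}^Np_i\gamma_i=1+\frac1q\sum_{i=1}^Np_id_i^{\ZO},\qquad
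\chi^2\coloneqq N\sum_{i=1}^N\Big(p_i-\frac1N\Big)^2 .
\label{eq:notation}
\end{equation}

\subsection{The Non-Convex Rate}

\begin{theorem}[Informal Version of Theorem~\ref{thm:formal}]
\label{thm:informal}
Suppose that $\aH\chi^2\le1/12$ and that $T$ is large enough. With the step size and perturbation radius of \citet{hofl}, and with $\Delta=f(w_0)-f_{\inf}$,
\[
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(w_t)\|^2
\le\Big(4\Delta+48L(N\zeta^2+\sigma^2)+4L_s^2\Big)\sqrt{\frac{\gamma_p}{T}}
+6\zeta^2\chi^2 .
\]
\end{theorem}

\paragraph{Idea of the proof.}
Let $h=\eta E$, let $Y$ be a uniformly chosen gradient estimate from the round, and put $V=\Ex\|Y\|^2$. By convexity, the server step and the drift of the point where $Y$ was computed both have mean square at most $h^2V$. The drift therefore enters the bound for $V$ only as a small multiple of $V$, which can be moved to the left-hand side. Once $V$ is bounded, so are the bias due to drift and the quadratic term in the descent inequality.

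\paragraph{Comparison with the original proof.}
Table~\ref{tab:comparison} lists the steps that are removed. The price is that we do not recover the factor $1/K$ in the intermediate bound of \citet[Proposition C.8]{hofl}. They use that bound to motivate their sampling objective, but the factor does not appear in their theorem.

\begin{table}[ht]
\centering
\small
\caption{\textbf{Ingredients of the two proofs.} Numbered items refer to \citet{hofl}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\linewidth}>{\raggedright\arraybackslash}p{0.46\linewidth}>{\raggedright\arraybackslash}p{0.28\linewidth}@{}}
\toprule
Quantity & Original proof & This proof\\
\midrule
Estimator bias & Gaussian integration by parts (Lemma C.5) & Follows from the remainder bound\\
Local drift & A drift radius for each client (Lemma C.6) & One inequality for $V$\\
Trajectory variance & Martingale decomposition (Lemma C.6) & Not needed\\
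Cohort variance & Negative correlation, total variance and a covariance identity (Appendix B.1, Lemma C.7) & Not needed\\
Spread of the mean updates & Comparison of uniform and $p$-weighted averages (proof of Theorem C.9) & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences for Client Sampling}
\label{sec:sampling}

\paragraph{Sampling without dependent rounding.}
The dimension-aware policy of \citet{hofl} takes a set $\mathcal R$ of $K$ clients with the smallest ZO dimensions and sets $p_i=(1-\beta)/N+\beta\,\mathbf 1\{i\in\mathcal R\}/K$. One way to obtain~\eqref{eq:marginals} for this $p$ is to select $\mathcal R$ with probability $\beta$, and a uniform $K$-subset otherwise. Theorem~\ref{thm:formal} applies to this sampler unchanged, although its inclusions can be positively correlated. For example, take $N=30$, $K=6$ and $\beta=0.75$. Two clients of $\mathcal R$ then appear together with probability at least $0.75$, while the product of their inclusion probabilities is $0.64$.

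\paragraph{Shared randomness.}
The proof never compares the randomness of two clients. Hence the clients in a round may use common seeds for their directions, as they do in DeComFL and HO-SFL. Both observations concern the guarantee only, and the variants may perform differently in practice.

\section{Conclusion}
\label{sec:conclusion}

The HO-FL convergence theorem follows from the mean and second moment of one randomly chosen gradient estimate per round. This removes the variance analysis from the proof, lowers the rate constant, and shows that the guarantee uses the sampler only through its inclusion probabilities. Like the original, the result concerns plain gradient steps and claims no speedup in $K$ or $E$. It does not cover the AdamW variant used in the experiments of \citet{hofl}.

\appendix
\section{Complete Convergence Proof}
\label{app:theory}

Apart from the Jensen and Cauchy--Schwarz inequalities, we use two textbook facts. A function $\phi$ with $L$-Lipschitz gradient satisfies $|\phi(w+v)-\phi(w)-\langle\nabla\phi(w),v\rangle|\le\frac L2\|v\|^2$. A standard Gaussian vector $u\in\mathbb R^m$ has $\Ex\|u\|^4=m(m+2)$ and $\Ex\|u\|^6=m(m+2)(m+4)$.

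\subsection{Assumptions}
\label{app:assumptions}

\begin{assumption}[Smooth Objectives]
\label{ass:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f\ge f_{\inf}$.
\end{assumption}

\begin{assumption}[Minibatch Noise]
\label{ass:noise}
Given the past, a fresh minibatch $\xi$ drawn by client $i$ at a point $w$ satisfies $\Ex\nabla\ell(w;\xi)=\nabla f_i(w)$ and $\Ex\|\nabla\ell(w;\xi)-\nabla f_i(w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Smooth Surrogates]
\label{ass:surrogate}
For every $i$, $w$ and $\xi$, the gradient $\nabla\mathcal L_i$ is $L_s$-Lipschitz, and the chain rule gives $\nabla\mathcal L_i(w^{\ZO})=\nabla_{w^{\ZO}}\ell(w;\xi)$.
\end{assumption}

\begin{assumption}[Heterogeneity]
\label{ass:hetero}
There are $\aH,\zeta\ge0$ such that, for every $w$,
\[
H(w)\coloneqq\frac1N\sum_{i=1}^N\|\nabla f_i(w)-\nabla f(w)\|^2\le\aH\|\nabla f(w)\|^2+\zeta^2 .
\]
\end{assumption}

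These are Assumptions C.1--C.4 of \citet{hofl}, written with the common bounds $\sigma$ and $L_s$ of their theorem. We do not need their separate bound on the noise of the bottom segment. In addition to~\eqref{eq:notation}, put
\[
h\coloneqq\eta E,\qquad \Delta\coloneqq f(w_0)-f_{\inf},\qquad
\gamma_{\max}\coloneqq\max_i\gamma_i,\qquad
M_p\coloneqq\sum_ip_i\,d_i^{\ZO}(d_i^{\ZO}+2)(d_i^{\ZO}+4).
\]

\subsection{Moments of the Estimator}

\begin{lemma}[Linear Part and Remainder]
\label{lem:estimator}
Fix $i$, $w$ and $\xi$, and let $m=d_i^{\ZO}$. Then $\widehat g_i(w)=A\,\nabla\ell(w;\xi)+R$ for a random matrix $A$ and a random vector $R$ that satisfy, in expectation over the directions,
\[
\Ex A=\Id,\qquad
\Ex\|Av\|^2\le2\gamma_i\|v\|^2\quad(v\in\mathbb R^d),\qquad
\Ex\|R\|^2\le\tfrac14L_s^2\mu^2\,m(m+2)(m+4).
\]
\end{lemma}

\begin{proof}
If $m=0$, take $A=\Id$ and $R=0$. Otherwise, by Assumption~\ref{ass:surrogate}, the $j$th difference quotient in~\eqref{eq:estimator} equals $\langle u_j,\nabla_{w^{\ZO}}\ell(w;\xi)\rangle+r_j$ with $|r_j|\le\frac12L_s\mu\|u_j\|^2$. The representation therefore holds with
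\[
A=\operatorname{diag}(W,\Id),\qquad W=\frac1q\sum_ju_ju_j^\top,\qquad
R=\Big(\frac1q\sum_jr_ju_j,\;0\Big).
\]
Clearly $\Ex W=\Id$, and Jensen's inequality gives $\Ex\|R\|^2\le\frac14L_s^2\mu^2\,\Ex\|u_1\|^6$. The matrix $\Ex[(u_1u_1^\top)^2]$ is invariant under orthogonal changes of basis and has trace $\Ex\|u_1\|^4$, so it equals $(m+2)\Id$. By independence of the directions,
\[
\Ex[W^2]=\frac{q(m+2)+q(q-1)}{q^2}\,\Id=\Big(1+\frac{m+1}q\Big)\Id .
\]
This factor is at most $2\gamma_i$, and $\|Av\|^2=v^\top A^2v$.
\end{proof}

The lemma and Assumptions~\ref{ass:smooth}--\ref{ass:noise} show that $\Ex\|\widehat g_i(w)\|^2$ grows at most quadratically in $w$. By induction over the steps, all iterates and estimates have finite second moments, so every expectation below is finite.

\subsection{Descent Through One Random Gradient}

\begin{proposition}[Descent Guarantee]
\label{prop:descent}
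Let Assumptions~\ref{ass:smooth}--\ref{ass:hetero} hold for the algorithm of Section~\ref{sec:method}, and suppose that
\[
\textup{(i)}\ \ 12\aH\chi^2\le1,\qquad
\textup{(ii)}\ \ 12\gamma_{\max}L^2h^2\le1,\qquad
\textup{(iii)}\ \ 96N(1+\aH)\gamma_pLh\le1 .
\]
Then, for every $T\ge1$,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(w_t)\|^2
\le\frac{4\Delta}{hT}+48\gamma_pLh\,(N\zeta^2+\sigma^2)+4L_s^2\mu^2M_p+6\zeta^2\chi^2 .
\label{eq:general}
\end{equation}
\end{proposition}

\begin{proof}
Condition on $\mathcal F_t$ and drop the index $t$. Write $w=w_t$, $w^+=w_{t+1}$, $g=\nabla f(w)$, $g_i=\nabla f_i(w)$ and $H=H(w)$, and set
\[
\Gamma\coloneqq\sum_i\|g_i\|^2=N(\|g\|^2+H),\qquad
\omega^2\coloneqq\tfrac14L_s^2\mu^2M_p .
\]

\emph{Step 1: choose one estimate.}
Using new randomness, draw $(I,J)$ uniformly from $S_t\times\{0,\dots,E-1\}$, and let
\[
X\coloneqq w_I^J,\qquad Y\coloneqq\widehat g_I^J,\qquad V\coloneqq\Ex\|Y\|^2 .
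\]
By~\eqref{eq:marginals}, $\Pr(I=i)=p_i$. By~\eqref{eq:updates},
\[
w^+-w=-\frac h{KE}\sum_{i\in S_t}\sum_{e=0}^{E-1}\widehat g_i^e,
\qquad
\|X-w\|\le\frac hE\sum_{e=0}^{E-1}\|\widehat g_I^e\| .
\]
Taking expectations, with Jensen's inequality for the squares of these two averages, gives
\begin{equation}
\Ex[w^+-w]=-h\,\Ex Y,\qquad
\Ex\|w^+-w\|^2\le h^2V,\qquad
\Ex\|X-w\|^2\le h^2V .
\label{eq:jensen}
\end{equation}

\emph{Step 2: bound its two moments.}
Let $\xi$ be the minibatch used for $Y$. Define the noise $n=\nabla\ell(X;\xi)-\nabla f_I(X)$ and the drift error $b=\nabla f_I(X)-g_I$. Lemma~\ref{lem:estimator} gives
\begin{equation}
Y=A(g_I+n)+Ab+R .
\label{eq:identity}
\end{equation}
The pair $(I,J)$ is independent of the clients' minibatches and directions. Hence, given $(I,J,X)$, the noise $n$ has mean zero and second moment at most $\sigma^2$. Given $\xi$ as well, the vectors $g_I+n$ and $b$ are fixed, and the lemma applies to $A$ and $R$. In particular $\Ex\|R\|^2\le\omega^2$. Smoothness and~\eqref{eq:jensen} give $\Ex\|b\|^2\le L^2h^2V$.

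The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Applied to~\eqref{eq:identity}, this yields
\[
V\le6\sum_ip_i\gamma_i\big(\|g_i\|^2+\sigma^2\big)+6\gamma_{\max}L^2h^2V+3\omega^2 .
\]
The middle term is at most $V/2$ by (ii), and $\|g_i\|^2\le\Gamma$. Therefore
\begin{equation}
V\le12\gamma_p(\Gamma+\sigma^2)+6\omega^2 .
\label{eq:second}
\end{equation}
Taking the mean of~\eqref{eq:identity} gives $\Ex Y-g=\sum_i(p_i-\frac1N)(g_i-g)+\Ex b+\Ex R$. By Cauchy--Schwarz the sum over $i$ has squared norm at most $\chi^2H$, so
\begin{equation}
\|\Ex Y-g\|^2\le3\chi^2H+3L^2h^2V+3\omega^2 .
\label{eq:first}
\end{equation}

\emph{Step 3: descend.}
Since $\gamma_{\max}\ge1$, condition (ii) implies $3Lh\le1$. The $L$-smoothness of $f$ and~\eqref{eq:jensen} give
\begin{align*}
\frac2h\big(\Ex f(w^+)-f(w)\big)
&\le-2\langle g,\Ex Y\rangle+LhV\\
&\le-\|g\|^2+\|\Ex Y-g\|^2+LhV\\
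&\le-\|g\|^2+3\chi^2H+2LhV+3\omega^2
&&\text{by~\eqref{eq:first}}\\
&\le-\|g\|^2+3\chi^2H+24\gamma_pLh\,(\Gamma+\sigma^2)+7\omega^2
&&\text{by~\eqref{eq:second}.}
\end{align*}
Assumption~\ref{ass:hetero} gives $H\le\aH\|g\|^2+\zeta^2$ and $\Gamma\le N(1+\aH)\|g\|^2+N\zeta^2$. By (i) and (iii), each of these substitutions adds at most $\frac14$ to the coefficient of $\|g\|^2$. Thus
\[
\frac12\|g\|^2\le\frac2h\big(f(w)-\Ex f(w^+)\big)
+24\gamma_pLh\,(N\zeta^2+\sigma^2)+7\omega^2+3\zeta^2\chi^2 .
\]
Take full expectations, average over $t$, and multiply by $2$. The differences of $f$ telescope to at most $\Delta$, and $14\omega^2\le4L_s^2\mu^2M_p$. This proves~\eqref{eq:general}.
\end{proof}

\subsection{The Formal Convergence Theorem}

The constants $C_0$, $C_\star$, $C_{\mathrm{rate}}$ and all numerical conditions below are those of \citet[Theorem C.9]{hofl}. Their theorem is the case of dependent rounding and independent clients, with $C_{\mathrm{rate}}$ in place of $C$.

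\begin{theorem}[Convergence of HO-FL]
\label{thm:formal}
Let Assumptions~\ref{ass:smooth}--\ref{ass:hetero} hold for the algorithm of Section~\ref{sec:method}, with $1\le K\le N$, $E,q,T\ge1$, and $\epsilon/N\le p_i\le1/K$ for some $\epsilon\in(0,1]$. Define
\begin{align*}
C_0&\coloneqq1+\Big(30+\frac{12}\epsilon\Big)\big[(32N+8\sigma^2)L^2+2L_s^2\big]+(54N+12\sigma^2)L,\\
C_\star&\coloneqq\max\Big\{1,\;8L^2\Big(1+\frac{2N}\epsilon\Big),\;\Big(\frac{2NL}\epsilon\Big)^2,\;144C_0^2(1+\aH)^2\Big\}.
\end{align*}
Suppose that
\[
\aH\chi^2\le\frac1{12},\qquad T\ge C_\star\gamma_p,\qquad
\eta=\frac1{E\sqrt{T\gamma_p}},\qquad
\mu^2M_p\le\sqrt{\frac{\gamma_p}T}.
\]
Then
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(w_t)\|^2
\le C\sqrt{\frac{1+\frac1q\sum_{i=1}^Np_id_i^{\ZO}}{T}}
+6\zeta^2N\sum_{i=1}^N\Big(p_i-\frac1N\Big)^2,
\label{eq:final}
\end{equation}
where
\[
C\coloneqq4\Delta+48L(N\zeta^2+\sigma^2)+4L_s^2
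\;\le\;C_{\mathrm{rate}}\coloneqq4\Delta+(8+6\zeta^2)C_0 .
\]
\end{theorem}

\begin{proof}
Let $\theta=\sqrt{\gamma_p/T}$. Since $h=1/\sqrt{T\gamma_p}$, we have $\gamma_ph=1/(hT)=\theta$. Also $\mu^2M_p\le\theta$, so~\eqref{eq:general} implies~\eqref{eq:final}. We check the conditions of Proposition~\ref{prop:descent}, using
\begin{equation}
C_0\ge54NL+12\sigma^2L+60L_s^2 .
\label{eq:c0}
\end{equation}
Condition (i) is assumed. For (ii), the bound $p_i\gamma_i\le\gamma_p$ gives $\gamma_{\max}\le N\gamma_p/\epsilon$, and $T\ge C_\star\ge16NL^2/\epsilon$. Hence
\[
12\gamma_{\max}L^2h^2\le\frac{12NL^2}{\epsilon T}\le1 .
\]
For (iii), we have $\theta\le C_\star^{-1/2}\le1/(12C_0(1+\aH))$, so
\[
96N(1+\aH)L\theta\le\frac{8NL}{C_0}\le1 .
\]
Finally,~\eqref{eq:c0} gives $48NL\zeta^2\le6\zeta^2C_0$ and $48\sigma^2L+4L_s^2\le8C_0$. Thus $C\le C_{\mathrm{rate}}$.
\end{proof}

The constants $C_0$ and $C_\star$ serve only to match the original statement. For the same step size, conditions (ii) and (iii) say exactly that
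\[
T\ge\max\big\{12L^2\gamma_{\max}/\gamma_p,\;\big(96NL(1+\aH)\big)^2\gamma_p\big\}.
\]
So~\eqref{eq:final} remains true when this weaker requirement replaces both $T\ge C_\star\gamma_p$ and $p_i\ge\epsilon/N$.

\end{document}
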